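# The exact condition on nonincreasing step sizes for cyclic proximal and hybrid steepest descent methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the composition of the resolvents of $m$ convex functions on a Hilbert space. The functions need not have a common minimizer, but the sum of their subdifferentials is assumed to have a zero. The step sizes $r_n$ are nonincreasing, tend to zero and are not summable. We prove that the iterates converge weakly for every such problem satisfying a closure condition on the domains if and only if
$$\sup_n nr_n^2<\infty\quad(m=2),\qquad\qquad \sum_n\frac1n\,(nr_n^2)^{m/(m-2)}<\infty\quad(m\ge3).$$
The same condition characterizes strong convergence of the associated hybrid steepest descent method for all such problems and all nonsummable descent parameters $\alpha_n$ with $\alpha_n/r_n$ decreasing to zero. The condition is strictly weaker than square summability, and it depends on the number of functions alone. In particular, the step size $c/\sqrt n$ always works for two functions, but it can send the iterates to infinity for three Lipschitz functions on a Euclidean space.

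**MSC:** 47H05; 47H09; 47J25; 65K05; 90C25

**Keywords:** cyclic proximal method; hybrid steepest descent method; resolvent; diminishing step size; sectorial operator; variational inequality

## 1 Introduction

Let $H$ be a real Hilbert space, let $m\ge2$, and let $f_1,\dots,f_m:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. We consider the problem
$$\text{minimize}\quad F=f_1+\dots+f_m \tag{1.1}$$
and denote its solution set by $\Omega$ and its optimal value by $F^*$. Constraints are included by means of indicator functions. The resolvent $J^i_r=(I+r\partial f_i)^{-1}$ is nonexpansive for each $r>0$. Given step sizes $r_n>0$, put $T_n=J^m_{r_n}\cdots J^1_{r_n}$. The *cyclic proximal method* is
$$x_{n+1}=T_nx_n. \tag{1.2}$$

Let $A:H\to H$ be Lipschitz and strongly monotone. The variational inequality $VIP(A,\Omega)$ asks for $q\in\Omega$ such that $\langle Aq,z-q\rangle\ge0$ for all $z\in\Omega$. The *hybrid steepest descent method* of Yamada [1], applied to the mappings $T_n$, is
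$$x_{n+1}=(I-\alpha_nA)T_nx_n. \tag{1.3}$$

Osilike, Ofoedu and Attah [2] studied a scheme of this type. It composes the resolvent of an equilibrium problem, the resolvent of a continuous pseudocontraction and two further nonexpansive mappings. They assume that the component problems have a common solution and that $\lim r_n>0$, although the prototype they propose is $r_n=1/(n+1)$. Vanishing parameters are treated in the recent preprint [3], again with a common solution.

When the component problems conflict, a constant step size is in general not enough, because the fixed points of $T_n$ need not solve (1.1). For $m\ge3$ the corresponding cycles do not even have a variational characterization [4], and they may fail to converge as the step size tends to zero [5]. The classical result for diminishing steps goes back to Lions [6] and Passty [7].

**Theorem GP** [7] *Let $A_1,\dots,A_m$ be maximal monotone operators on $H$ whose sum is maximal monotone and has a zero. Suppose that $\sum r_n=\infty$ and $\sum r_n^2<\infty$, and let $x_{n+1}=(I+r_nA_m)^{-1}\cdots(I+r_nA_1)^{-1}x_n$. Then the averages $\sum_{j\le n}r_jx_j/\sum_{j\le n}r_j$ converge weakly to a zero of the sum.*

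For convex functions satisfying Lipschitz-type conditions, Bertsekas [8] proved convergence of the iterates themselves in $\mathbb R^d$, and Bačák [9] did so in locally compact Hadamard spaces. Both assume $\sum r_n^2<\infty$. This excludes $r_n=c/\sqrt n$, the usual choice in complexity estimates. As far as we know, the exact condition for convergence of the iterates has not been determined for any $m$.

In this paper we determine it for nonincreasing steps. Put $p=m/(m-2)$, with $p=\infty$ when $m=2$, and consider the condition
$$\sum_{n\ge1}\frac1n\,(nr_n^2)^{p}<\infty\quad\text{if }p<\infty,\qquad\qquad\sup_n nr_n^2<\infty\quad\text{if }p=\infty. \tag{R$_p$}$$
For $m\ge3$ it says that $\{r_n\}$ belongs to the Lorentz space $\ell^{2,\,2m/(m-2)}$. Under the hypotheses listed in Remark 3.1, Theorem 3.7 shows that (R$_p$) is necessary and sufficient for weak convergence of (1.2) on all problems. It is also necessary and sufficient for strong convergence of (1.3) on all problems. The sufficiency part requires no Lipschitz continuity, compactness or error bound. Remark 3.9 shows that for general monotone operators the square summability in Theorem GP cannot be weakened.

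The number $m$ enters through the operator that sends the $m$ subgradients used in one sweep to their partial sums. On tuples with zero sum, its numerical range lies in a sector of half-angle $\pi/2-\pi/m$. The remaining angle $\pi/m$ is exactly the argument of the symbol of a fractional derivative of order $2/m$.

Several ingredients come from elsewhere. The relation between angles and cyclic inequalities is the subject of Baillon and Haddad [10], and the skew part of the partial-sum operator is used in [11]. Comparing iterates with an earlier iterate is a device from last-iterate analysis [12, 13]. The fractional derivative is that of Marchaud [14]. The curves in Lemma 2.5 adapt the helices of von Neumann and Schoenberg [15] and the embedding technique of Assouad [16].

## 2 Preliminaries

Throughout, $\theta=2/m$, so that $m/2=1/\theta$ and $p$ are conjugate exponents. We write $\|\cdot\|_p$ for the norm of $\ell^p$ and $\mathrm i$ for the imaginary unit. Complex inner products are linear in the first variable. An *interval* of indices is a finite set of consecutive integers.

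**Lemma 2.1** *The following facts are known.*

(i) *(Opial [17]) If $\lim\|x_n-q\|$ exists for every $q$ in a nonempty set $\Omega$, and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

(ii) *([1]) If $A$ is Lipschitz and strongly monotone, there is $\tau>0$ such that $I-\alpha A$ is $(1-\tau\alpha)$-Lipschitz for all small $\alpha>0$. The problem $VIP(A,K)$ has a unique solution for every nonempty closed convex set $K$.*

(iii) *(Xu [18]) If $s_n\ge0$, $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nc_n$, then $\limsup s_n\le\max\{0,\limsup c_n\}$.*

(iv) *([19]) Let $f=\max_jh_j$, where $j$ ranges over a compact metric space, the $h_j$ are convex and differentiable, and $h_j(x)$ and $\nabla h_j(x)$ are continuous in $(j,x)$. Then each element of $\partial f(x)$ is the mean of $\nabla h_j(x)$ under a probability measure on $\{j:h_j(x)=f(x)\}$.*

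**Lemma 2.2** (Summation by parts) *If $\{\varphi_n\}$ is monotone on an interval $B$ and $0\le\varphi_n\le\bar\varphi$, then for any vectors $c_n$,*
$$\Big\|\sum_{n\in B}\varphi_nc_n\Big\|\le\bar\varphi\,\max_{B'}\Big\|\sum_{n\in B'}c_n\Big\|,$$
*where $B'$ ranges over the subintervals of $B$.*

**Lemma 2.3** *Let $\{r_n\}$ be positive, nonincreasing and convergent to zero, and put*
$$v_k=\sum\{r_n^2:2^{-k-1}<r_n\le2^{-k}\},\qquad k\ge0.$$
*For any $p\in[1,\infty]$, condition* (R$_p$) *holds if and only if $\{v_k\}\in\ell^p$.*

*Proof* Let $N(\rho)=\#\{n:r_n>\rho\}$. For finite $p$,
$$\sum_n n^{p-1}r_n^{2p}=2p\int_0^\infty\rho^{2p-1}\sum_{n\le N(\rho)}n^{p-1}\,d\rho,$$
and the inner sum is comparable to $N(\rho)^p$. Also $\sup_n nr_n^2=\sup_\rho\rho^2N(\rho)$. Hence (R$_p$) holds exactly when $\{4^{-k}N(2^{-k})\}\in\ell^p$. The conclusion follows from Young's inequality and the bounds
$$v_k\le4^{-k}N(2^{-k-1}),\qquad N(2^{-k})\le N(1)+\sum_{j<k}4^{j+1}v_j.\qquad\square$$

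For $g=(g^1,\dots,g^m)\in H^m$ define
$$(Lg)^i=\sum_{j\le i}g^j,\qquad Q(g,g')=\langle Lg,g'\rangle-\tfrac12\|g\|^2,\qquad Z=\Big\{a\in H^m:\sum_ia^i=0\Big\}.$$
Then $\|L\|\le m$. For $a\in Z$ we have $\langle La,a\rangle=\frac12\|a\|^2$, so that $Q(a,b)=\langle La,b-a\rangle$.

The next lemma is the source of the exponent. Its random vectors serve only to organize finite weighted averages. Put $\chi=2-2^{1-\theta}$, and note that $\theta\le\chi\le1$.

**Lemma 2.4** *Let $a^*\in Z$, and let $a_1,b_1,\dots,a_N,b_N$ be random elements of $Z$ taking finitely many values. Suppose that real numbers $\kappa_j,\sigma_j$ satisfy*
$$\mathbb EQ(a_j,b_j)\ge\kappa_j,\qquad \mathbb EQ(c,c')\ge\sigma_j$$
*whenever $c\in\{a_j,b_j\}$ and $c'\in\{a_l,b_l:l>j\}\cup\{a^*\}$. Let $\Gamma\ge0$ be an upper bound for all the numbers $\langle La^*,a^*-\mathbb Ea_j\rangle$ and $\langle La^*,a^*-\mathbb Eb_j\rangle$. Then*
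$$\big\|\{(\chi\kappa_j+(2-\chi)\sigma_j)_+\}_j\big\|_{m/2}\le2\Gamma.$$

*Proof* After deleting indices, we may assume that $\eta_j=\chi\kappa_j+(2-\chi)\sigma_j>0$ for every $j$.

If $m=2$, then $\chi=1$ and $\langle La,b\rangle=\frac12\langle a,b\rangle$ on $Z$. Hence $Q(a,b)\le\frac14(\|b\|^2-\|a\|^2)$ on $Z$. Summing over consecutive terms of $a_1,b_1,\dots,b_N,a^*$ gives
$$\sum_j\eta_j\le\tfrac14(\|a^*\|^2-\mathbb E\|a_1\|^2)\le\tfrac12\langle a^*,a^*-\mathbb Ea_1\rangle\le\Gamma.$$

Let $m\ge3$ and $\omega=e^{2\pi\mathrm i/m}$. The complexification of $Z$ is the orthogonal sum of the spaces $\{(\omega^{ij}c)_{i=1}^m\}$, $1\le j\le m-1$. Up to a constant tuple, which is orthogonal to $Z$, the operator $L$ acts on the $j$th space as multiplication by
$$(1-\omega^{-j})^{-1}=\tfrac12-\tfrac{\mathrm i}2\cot(\pi j/m).$$
Thus $|\arg\langle Lc,c\rangle|\le\pi/2-\pi/m$ for nonzero $c$ in the complexification of $Z$.

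Let $b:\mathbb R\to Z$ be a step function with compact support, and let $\hat b$ be its Fourier transform. By Plancherel's theorem, for some $c_\theta>0$,
$$\int_{\mathbb R}\int_0^\infty\langle Lb(s),b(s)-b(s+h)\rangle\frac{dh\,ds}{h^{1+\theta}}
=c_\theta\operatorname{Re}\int_{\mathbb R}(\mathrm i\xi)^\theta\langle L\hat b(\xi),\hat b(\xi)\rangle\,d\xi\ge0. \tag{2.1}$$
The integrals converge absolutely because $\theta<1$ and $\hat b(\xi)=O(1/|\xi|)$. The inequality holds because $|\arg(\mathrm i\xi)^\theta|=\pi/m$.

Put $\ell_j=\eta_j^{1/\theta}$ and $S=2\sum\ell_j$. Let $a(s)$ take the values $a_1,b_1,a_2,b_2,\dots$ on consecutive subintervals of $[0,S]$ of lengths $\ell_1,\ell_1,\ell_2,\ell_2,\dots$, and let $a(s)=a^*$ for $s>S$. Define
$$X=\theta(1-\theta)\int_0^S\int_s^\infty Q(a(s),a(t))\frac{dt\,ds}{(t-s)^{1+\theta}}.$$
Pairs in the same subinterval contribute zero. The total weight from a subinterval of length $\ell$ to everything on its right is $\ell^{1-\theta}$. The weight to an adjacent subinterval of the same length is $\chi\ell^{1-\theta}$. Therefore
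$$\mathbb EX\ge\sum_j\ell_j^{1-\theta}\eta_j=S/2.$$

Now apply (2.1) to $b=(a-a^*)\mathbf 1_{[0,S]}$. Since $\int_0^S(b(s)-b(s+h))\,ds=\int_0^hb(s)\,ds$, we obtain
$$X\le(1-\theta)\int_0^S\langle La^*,a^*-a(s)\rangle s^{-\theta}\,ds.$$
Hence $S/2\le\Gamma S^{1-\theta}$, and so $\|\eta\|_{m/2}=(S/2)^\theta\le2\Gamma$. $\square$

The following construction shows that the exponent $m/2$ is attained. Put $\vartheta=\pi/2-\pi/m$.

**Lemma 2.5** *Let $\{\epsilon_k\}_{k\ge0}\in\ell^{m/2}$ be positive, with $\epsilon_j\le2^{|j-k|/4}\epsilon_k$ for all $j,k$. There are a separable Hilbert space $X$ (complex if $m\ge3$, and $X=\mathbb R$ if $m=2$), vectors $c_k\to c_\infty$ in $X$, and constants $c,C>0$ such that the numbers $Q_{kl}=\operatorname{Re}\big(e^{\mathrm i\vartheta}\langle c_k,c_l-c_k\rangle\big)$ satisfy*
$$Q_{kl}\ge c\,\epsilon_k\quad(k<l\le\infty),\qquad\qquad|Q_{kl}|\le C\sum_{j=l}^k\epsilon_j\quad(l\le k<\infty). \tag{2.2}$$
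*If $m\ge3$ and $\{\epsilon_k\}\in\ell^{1/\theta'}$ for some $\theta'\in(\theta,1)$, then $X$ can be chosen finite-dimensional.*

*Proof* We may multiply $\{\epsilon_k\}$ by a small positive constant. For $m=2$, take $c_k=2-\sum_{j\ge k}\epsilon_j$, with $\sum\epsilon_j\le1$.

Let $m\ge3$. Normalize the measure $d\nu=\mathrm{const}\cdot t^{-1-\theta}dt$ on $(0,\infty)$ so that $\int(1-e^{-\zeta t})\,d\nu=\zeta^\theta$ for $\operatorname{Re}\zeta\ge0$. For a large number $R$, put
$$d_k=\epsilon_k^{1/\theta},\qquad s_k=\sum_{j\ge k}d_j,\qquad\zeta_k=d_k+\mathrm iRs_k,\qquad h_k(t)=1-e^{-\zeta_kt}.$$
Let all these quantities, and $\epsilon_k$, be zero for $k=\infty$. In $L^2(\nu)$ we have $h_k\to0$ and
$$\langle h_k,h_l-h_k\rangle=\bar\zeta_l^{\,\theta}-\bar\zeta_k^{\,\theta}+(2d_k)^\theta-(\zeta_k+\bar\zeta_l)^\theta. \tag{2.3}$$

For $k<l$ we have $s_k-s_l\ge2^{-m/8}\max\{d_k,d_l\}$. Use the bound $|(x+\mathrm iy)^\theta-(\mathrm iy)^\theta|\le x|y|^{\theta-1}$, valid for $x\ge0$, to replace $\bar\zeta_l$, $\bar\zeta_k$ and $\zeta_k+\bar\zeta_l$ in (2.3) by their purely imaginary parts. The total error is at most $\eta(\epsilon_k+\epsilon_l)$, where $\eta=\frac14\cos\vartheta$, provided that $R=R(m)$ is large enough. Since $\operatorname{Re}(e^{\mathrm i\vartheta}(\mathrm iy)^\theta)=0$ for $y>0$, it follows that
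$$\operatorname{Re}\big(e^{\mathrm i\vartheta}\langle h_k,h_l-h_k\rangle\big)\ge4\eta\epsilon_k-R^\theta(s_k^\theta-s_l^\theta)-\eta(\epsilon_k+\epsilon_l).$$

Put $\beta_k=3/(2\cos\vartheta)-R^\theta s_k^\theta+\eta\epsilon_k$. After scaling $\{\epsilon_k\}$, we have $1\le\beta_k\cos\vartheta\le2$. Thus, for $k<l$,
$$\cos\vartheta\;\beta_k(\beta_l-\beta_k)\ge R^\theta(s_k^\theta-s_l^\theta)+\eta\epsilon_l-2\eta\epsilon_k.$$
The vectors $c_k=(h_k,\beta_k)\in L^2(\nu)\oplus\mathbb C$ therefore satisfy $Q_{kl}\ge\eta\epsilon_k$. For $l\le k$, formula (2.3) and the Hölder continuity of $\zeta^\theta$ give $|Q_{kl}|\le C(\sum_{j=l}^kd_j)^\theta\le C\sum_{j=l}^k\epsilon_j$. This proves (2.2).

For the last assertion, note that
$$\int_0^\infty\operatorname{Re}\big(e^{\mathrm i\vartheta}(e^{-\mathrm it}-1)\big)\,t^{-1-\theta'}dt$$
is a positive multiple of $-\cos(\vartheta+\pi\theta'/2)$, and hence is positive. Approximating it by Riemann sums in $\log t$, we find $\rho>1$ and $c>0$ such that
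$$\sum_{j\in\mathbb Z}\rho^{-j\theta'}\operatorname{Re}\big(e^{\mathrm i\vartheta}(e^{-\mathrm i\rho^j\tau}-1)\big)\ge4c\,\tau^{\theta'}\qquad(\tau>0).$$
The terms with $j<0$ sum to $O(\tau)$. So the sum over $j\ge0$ is at least $3c\,\tau^{\theta'}$ for small $\tau$.

Let $\mathbf e_0,\dots,\mathbf e_{N-1}$ be the standard basis of $\mathbb C^N$, and set
$$h(t)=\sum_{j\ge0}\rho^{-j\theta'/2}e^{\mathrm i\rho^jt}\,\mathbf e_{j\bmod N}.$$
Put $\tau=t-s$. The quantity $\langle h(s),h(t)-h(s)\rangle$ is the sum, over $j\equiv j'\pmod N$, of the terms
$$\rho^{-(j+j')\theta'/2}\,e^{\mathrm i\rho^js}\big(e^{-\mathrm i\rho^{j'}t}-e^{-\mathrm i\rho^{j'}s}\big).$$
The terms with $j=j'$ give the sum just estimated. From each term with $j<j'$, subtract the increment over $[s,t]$ of the function $P_{jj'}(u)=\rho^{-(j+j')\theta'/2}e^{\mathrm i(\rho^j-\rho^{j'})u}$. After this, every term with $j\ne j'$ has modulus at most
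$$\rho^{-(j+j')\theta'/2}\min\{2,\rho^{\min\{j,j'\}}|\tau|\}.$$
These bounds sum to at most $C\rho^{-N\theta'/2}|\tau|^{\theta'}$, with $C$ independent of $N$. Fix $N$ so that this is at most $c|\tau|^{\theta'}$.

The function $P=\operatorname{Re}\big(e^{\mathrm i\vartheta}\sum_{j<j',\,j\equiv j'}P_{jj'}\big)$ is bounded and Hölder continuous with exponent $\theta'/2$. Put $\beta(t)=(R^2-2P(t)/\cos\vartheta)^{1/2}$. For large $R$, the number $\cos\vartheta\,\beta(s)(\beta(t)-\beta(s))$ differs from $P(s)-P(t)$ by at most $c|\tau|^{\theta'}$.

Consequently the curve $\gamma=(h,\beta)$ in $\mathbb C^{N+1}$ has the following property. The number $\operatorname{Re}\big(e^{\mathrm i\vartheta}\langle\gamma(s),\gamma(t)-\gamma(s)\rangle\big)$ is $O(|\tau|^{\theta'})$, and it is at least $c\,\tau^{\theta'}$ for small $\tau>0$. After scaling $\{\epsilon_k\}$, the vectors $c_k=\gamma\big(-\sum_{j\ge k}\epsilon_j^{1/\theta'}\big)$ and $c_\infty=\gamma(0)$ satisfy (2.2). $\square$

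## 3 Main result

**Remark 3.1** In this section $\{r_n\}$ is positive and nonincreasing, $r_n\to0$, and $\sum r_n=\infty$. By Lemma 2.3, discarding finitely many terms does not affect (R$_p$), so we may assume that $r_n\le1/2$. We refer to the following hypotheses.

- **(H1)** The operator $\partial f_1+\dots+\partial f_m$ has a zero.
- **(H2)** $\overline{\operatorname{dom}F}=\bigcap_i\overline{\operatorname{dom}f_i}$.
- **(H3)** $A$ is Lipschitz and strongly monotone, $\sum\alpha_n=\infty$, and the positive numbers $\lambda_n=\alpha_n/r_n$ are nonincreasing and tend to zero.

Hypothesis (H1) is in force in Lemmas 3.2–3.5. Hypothesis (H2) is used only in Lemma 3.4. It holds, for example, when each $\operatorname{dom}f_i$ is closed.

For $q\in\Omega$, put $\mathcal A=\{a\in Z:a^i\in\partial f_i(q)\text{ for all }i\}$. This set is closed and convex. It is also nonempty. Indeed, the subgradients provided by (H1) give affine minorants of the $f_i$ whose sum is $F^*$, so each minorant touches its function at $q$. By Lemma 2.1(ii), applied in $Z$, there is $a^*\in\mathcal A$ such that
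$$\langle La^*,a^*-a\rangle\le0\qquad\text{for all }a\in\mathcal A. \tag{3.1}$$
Put $C_0=m^2\|a^*\|^2$.

For any sequence $\{x_n\}$ in $H$, define
$$y_n^0=x_n,\qquad y_n^i=J^i_{r_n}y_n^{i-1},\qquad g_n^i=\frac{y_n^{i-1}-y_n^i}{r_n}\in\partial f_i(y_n^i).$$
Thus $y_n^i=x_n-r_n(Lg_n)^i$ and $y_n^m=T_nx_n$. Define also
$$\psi_n=F^*-\sum_if_i(y_n^i)-\frac{r_n}2\|g_n\|^2,\qquad G_n=C_0r_n-\psi_n,\qquad
\Delta_n(u)=\frac{\|T_nx_n-u\|^2-\|x_n-u\|^2}{2r_n}.$$

**Lemma 3.2** *For all indices $n,l$ and all $u,v^1,\dots,v^m\in H$,*
$$\sum_if_i(v^i)\ge F^*-\psi_n+\Delta_n(u)+\sum_i\langle g_n^i,v^i-u\rangle, \tag{3.2}$$
$$\Delta_n(u)\le\psi_n+F(u)-F^*, \tag{3.3}$$
$$r_nQ(g_n,g_l)\ge\psi_n-\psi_l+\Delta_l(x_n), \tag{3.4}$$
$$r_nQ(g_n,a^*)\ge\psi_n,\qquad G_n\ge\tfrac14r_n\|g_n\|^2. \tag{3.5}$$
*Moreover, if $G_n\to0$ and $x_n\rightharpoonup x$ along a subsequence, then $x\in\Omega$.*

*Proof* Expanding the squares at each resolvent step gives
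$$\sum_i\langle g_n^i,u-y_n^i\rangle=\Delta_n(u)+\frac{r_n}2\|g_n\|^2.$$
Together with the subgradient inequalities at the points $y_n^i$, this gives (3.2). Taking $v^i=u$ gives (3.3). Writing (3.2) for the index $l$, with $u=x_n$ and $v^i=y_n^i$, gives (3.4).

Next, observe that
$$r_nQ(g_n,a^*)-\psi_n=\sum_i\big[f_i(y_n^i)-f_i(q)-\langle a^{*i},y_n^i-q\rangle\big]\ge0.$$
Since $Q(g,a^*)\le C_0-\frac14\|g\|^2$, the number $G_n$ is at least this sum plus $\frac14r_n\|g_n\|^2$. This proves (3.5).

Along the subsequence in the last assertion, $r_ng_n\to0$, so $y_n^i\rightharpoonup x$ for every $i$. The displayed sum tends to zero, and weak lower semicontinuity gives $F(x)\le F^*$. $\square$

The central estimate says that an orbit started at a minimizer at a late time stays close to it forever.

**Lemma 3.3** *Suppose that* (R$_p$) *holds with $p=m/(m-2)$, and let $q\in\Omega$. Then*
$$\delta(n_0):=\sup_{n\ge n_0}\|T_n\cdots T_{n_0}q-q\|\to0\qquad\text{as }n_0\to\infty.$$

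*Proof* Let $\{x_n\}_{n\ge n_0}$ be given by (1.2) with $x_{n_0}=q$. The letter $C$ denotes constants that do not depend on $n_0$ or on the integers $k_0,k_1$ introduced below. For an interval $B$, write
$$|B|=\sum_{n\in B}r_n,\qquad\Psi(B)=\sum_{n\in B}r_n\psi_n.$$

*Step 1: blocks.* For $k\ge0$ put
$$I_k=\Big\{n\ge n_0:\ 2^k\le1+\sum_{n_0\le j<n}r_j<2^{k+1}\Big\},\qquad n_k=\min I_k,\qquad w_k=2^kr_{n_k}.$$
Then $2^{k-1}\le|I_k|\le2^{k+1}$. If $2^{-j-1}<r_{n_k}\le2^{-j}$, then $2^k\le1+\sum_{i\le j}2^{i+1}v_i$. So the sum of all $w_k$ corresponding to a given $j$ is at most $2^{1-j}(1+\sum_{i\le j}2^{i+1}v_i)$. Lemma 2.3 and Young's inequality give $\|w\|_p\le C$.

Set $W_k=\max_{j\le k}2^{-(k-j)/4}w_j$ and $R_k=2^{-k}W_k$. Then
$$\|W\|_p\le C,\qquad r_n\le R_k\quad(n\in I_k),\qquad R_j\le2^{5(k-j)/4}R_k\quad(j\le k). \tag{3.6}$$

Let $\eta=10^{-5}\theta$. With $B$ ranging over the subintervals of $I_k$, including the empty one, define
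$$U_k=\max_B\Psi(B),\qquad V_k=\max_B(-\Psi(B)),\qquad K_k=\max_{n\in I_k}\frac{r_n}{R_k}\|x_{n+1}-x_{n_k}\|^2,$$
$$N_k=\max\{U_k,\ \eta V_k,\ \eta^2K_k\}.$$
Since $\psi_n\le C_0r_n$, we have $U_k\le2C_0w_k$. By (3.3),
$$\tfrac12\|x_n-q\|^2\le\sum_{j\le k}U_j\le C(k+1)\qquad(n\le n_{k+1}). \tag{3.7}$$

The complement of a subinterval of $I_k$ consists of at most two intervals, so $V_k\le2U_k-\Psi(I_k)$. Also $\sum_{j\le k}\Psi(I_j)\ge0$ by (3.3). Therefore
$$\sum_{j\le k}V_j\le2\sum_{j\le k}U_j. \tag{3.8}$$
These estimates show that, for each fixed $k$, $N_k\to0$ as $n_0\to\infty$. By (3.7), it suffices to prove that $\sum_kN_k\to0$.

*Step 2: peaks.* Fix integers $1\le k_0\le k_1$. Call $k\le k_1$ a *peak* if $N_j\le2^{|j-k|/8}N_k$ for all $j\le k_1$. For each $j\le k_1$, any maximizer $k\le k_1$ of $2^{-|j-k|/8}N_k$ is a peak, and the maximum is at least $N_j$. Hence
$$\sum_{j\le k_1}N_j\le24\sum_{k\text{ peak}}N_k.$$

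By (3.8), the peaks with $N_k=\eta V_k$ contribute at most $48\eta\sum_{j\le k_1}N_j$ to the right side, and this can be absorbed on the left. Let $\mathcal P$ be the set of the remaining peaks with $k\ge k_0$ and $N_k>2^{-k/4}$. Then
$$\sum_{j\le k_1}N_j\le C\Big(\sum_{k<k_0}N_k+2^{-k_0/4}+\sum_{k\in\mathcal P}N_k\Big). \tag{3.9}$$
A peak in $\mathcal P$ is of *type I* if $N_k=U_k$. Otherwise $N_k=\eta^2K_k$, and it is of *type II*.

*Step 3: random indices.* To each $k\in\mathcal P$ we attach an interval $B_k\subset I_{k-1}\cup I_k$, numbers $D_k\ge1$ and $\epsilon_k>0$, and a pair $(s_k,u_k)$ of random indices in $B_k$. The pairs attached to different peaks are independent. The following properties will hold:
$$r_n\ge R_k/D_k\quad(n\le\max B_k),\qquad |B_k|\ge\max\{2^{k-2}/D_k,\ 2^{k/2}/C\},\qquad\epsilon_k\ge\frac{\sqrt{D_k}\,N_k}{32W_k}. \tag{3.10}$$
In addition, each of $s_k,u_k$ takes the value $n$ with probability $r_n\varphi_n$, for some monotone sequence $\varphi_n\le2/|B_k|$. Within this step we omit the subscript $k$ from $B,D,s,u$.

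*Type I.* Split an interval attaining $U_k$ according to the ranges $2^{-j-1}R_k<r_n\le2^{-j}R_k$, $j\ge0$. For some $j$, the corresponding piece has $\Psi\ge2^{-j/2}N_k/4$. Let $B$ maximize $\Psi$ among the subintervals of that piece. Let $s=u$ take the value $n\in B$ with probability $r_n/|B|$, and put
$$D=2^{j+k+2}/|B|\ge2^{j+1},\qquad\epsilon_k=\frac{\sqrt D\,N_k}{32W_k}.$$
Every terminal segment of $B$ has $\Psi\ge0$, and $1/r_n$ is nondecreasing. Summation by parts therefore gives
$$\mathbb E\frac{\psi_s}{r_s}\ge\frac{2^j\Psi(B)}{R_k|B|}\ge\frac{2^{-j/2}DN_k}{16W_k}\ge2\epsilon_k. \tag{3.11}$$
The left side is at most $C_0$, and $N_k>2^{-k/4}$. Thus $D\le C2^{k/2}$, and (3.10) follows.

*Type II.* Let $\nu\in I_k$ attain $K_k$, and put
$$D=R_k/r_\nu,\qquad\epsilon_k=\frac{\eta DK_k}{W_k}=\frac{DN_k}{\eta W_k}.$$
Then $\|x_{\nu+1}-x_{n_k}\|^2=DK_k$. By the triangle inequality, one of the choices $t=\nu$ and $t=n_k-1$ satisfies
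$$\sum_{n\in I_{k-1}}r_n\|x_{t+1}-x_n\|^2\ge\tfrac14|I_{k-1}|\,DK_k.$$
Let $B=\{n_{k-1},\dots,t\}$, so that $2^{k-2}\le|B|\le3\cdot2^k$. Give each pair $s\le u$ in $B$ the probability $r_sr_u/S$, where the normalizing constant satisfies $\frac12|B|^2\le S\le|B|^2$. The marginal laws have the required form, and (3.10) holds.

On every subinterval of $B$ we have $|\Psi|\le(N_{k-1}+N_k)/\eta\le3\eta K_k$. Apply Lemma 2.2 twice for the first two expectations below, and sum first over $u$ for the third. This gives
$$\Big|\mathbb E\frac{\psi_s}{r_s}\Big|,\ \Big|\mathbb E\frac{\psi_u}{r_u}\Big|,\ \Big|\mathbb E\frac{\psi_u}{r_s}\Big|\le\frac2{|B|}\cdot\frac D{R_k}\cdot3\eta K_k\le24\epsilon_k. \tag{3.12}$$
For fixed $s$, the sum of $r_u\Delta_u(x_s)$ over $s\le u\le t$ equals $\frac12\|x_{t+1}-x_s\|^2$. Since $r_n\le3R_k$ on $I_{k-1}$,
$$\mathbb E\frac{\Delta_u(x_s)}{r_s}=\frac1{2S}\sum_{n\in B}\|x_{t+1}-x_n\|^2\ge\frac{DK_k}{864W_k}\ge\frac{100}\theta\epsilon_k.$$
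By (3.4) and (3.12),
$$\mathbb EQ(g_s,g_u)\ge(100/\theta-48)\epsilon_k. \tag{3.13}$$

*Step 4: comparison of distant peaks.* For each $i\ge0$, divide the peaks with $2^i\le D_k<2^{i+1}$ into residue classes modulo $16i+J$. The positive integer $J$ is chosen below. Let $k<l$ lie in one class, let $n\in\{s_k,u_k\}$ and $n'\in\{s_l,u_l\}$, and write $D=2^{i+1}$.

For $j\le l$, let $d_j$ be the diameter of $\{x_v:n_j\le v\le\max B_l+1\}$. Since $l$ is a peak, (3.6) and (3.10) give
$$d_j\le2\sum_{h=j}^l\Big(\frac{DK_hR_h}{R_l}\Big)^{1/2}\le C(DN_l)^{1/2}\,2^{11(l-j)/16}.$$
For fixed $n$, the sum of $r_v\Delta_v(x_n)$ over a subinterval of $B_l$ has the form $\frac12\|x_b-x_n\|^2-\frac12\|x_a-x_n\|^2$. Its modulus is at most $d_{l-1}d_{k-1}$. On such a subinterval we also have $|\Psi|\le3N_l/\eta$. By Lemma 2.2, and because $N_l\le2^{(l-k)/8}N_k$,
$$\Big|\mathbb E\frac{\Delta_{n'}(x_n)-\psi_{n'}}{r_n}\Big|
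\le\frac D{R_k}\cdot\frac2{|B_l|}\Big(d_{l-1}d_{k-1}+\frac{3N_l}\eta\Big)
\le CD^3\,2^{-3(l-k)/16}\frac{N_k}{W_k}.$$
As $l-k\ge16i+J$, we can fix $J$, independently of $i,n_0,k_0,k_1$, so that this is at most $N_k/(32W_k)\le\epsilon_k$.

It follows from (3.4), (3.11) and (3.12) that
$$\mathbb EQ(g_n,g_{n'})\ge\begin{cases}\epsilon_k&\text{if $k$ is of type I},\\-25\epsilon_k&\text{if $k$ is of type II}.\end{cases} \tag{3.14}$$
By (3.5), the same bounds hold with $a^*$ in place of $g_{n'}$.

*Step 5: projection onto $Z$.* Fix one class. Let $\mathcal E$ be the $\ell^{m/2}$ norm of the finitely many $\epsilon_k$ in it, and put $M=(1+\mathcal E)^{1/2}$. For each index $n$ attached to a peak $k$ of the class, (3.5), (3.11) and (3.12) give
$$\mathbb E\|g_n\|^2\le4C_0+96\epsilon_k\le CM^2.$$

Let $\Pi$ be the orthogonal projection of $H^m$ onto $Z$, and put $e_n=g_n-\Pi g_n$. Every component of $r_ne_n$ equals $(x_n-x_{n+1})/m$. By (3.7), the sum of $r_ne_n$ over any subinterval of $B_k$ has norm at most $C\sqrt{k+1}$. Lemma 2.2 and (3.10) yield $\|\mathbb Ee_n\|\le C2^{-k/4}$. Moreover,
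$$Q(\Pi g_n,\Pi g_{n'})\ge Q(g_n,g_{n'})-\langle Le_n,g_{n'}\rangle-\langle L\Pi g_n,e_{n'}\rangle. \tag{3.15}$$

For the independent indices in (3.14), the last two terms have expectation of modulus at most $CM2^{-k/4}$. This remains true with $a^*$ in place of $g_{n'}$.

The same bound holds for a type II pair $(s,u)$. In each of the two terms, sum first over the index carrying $e$, which runs through an interval. The result is at most
$$\frac{C\sqrt{k+1}}S\sum_{n\in B_k}r_n\|g_n\|\le\frac{C\sqrt{k+1}}{|B_k|}\big(\mathbb E\|g_s\|+\mathbb E\|g_u\|\big)\le CM2^{-k/4}.$$
Here we used that the two marginal probabilities of $n$ sum to at least $r_n|B_k|/S$.

Now apply Lemma 2.4 to the pairs $(\Pi g_{s_k},\Pi g_{u_k})$. Up to errors $CM2^{-k/4}$, inequalities (3.13)–(3.15) allow us to take
$$(\kappa_k,\sigma_k)=(0,\epsilon_k)\ \text{ for type I},\qquad(\kappa_k,\sigma_k)=\big((100/\theta-48)\epsilon_k,\,-25\epsilon_k\big)\ \text{ for type II}.$$
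In both cases $\chi\kappa_k+(2-\chi)\sigma_k\ge\epsilon_k$. Hence
$$\mathcal E\le CM2^{-k_0/4}+2\max_n\,\langle La^*,a^*-\Pi\mathbb Eg_n\rangle_+, \tag{3.16}$$
where $n$ ranges over the random indices attached to the class. The right side is at most $CM=C(1+\mathcal E)^{1/2}$. Therefore $\mathcal E\le C$ and $M\le C$.

*Step 6: conclusion.* Let $\Gamma(k_0)$ be the supremum of $\langle La^*,a^*-\Pi\mathbb Eg_n\rangle_+$ over all random indices attached to peaks $k\ge k_0$, for all $n_0$ and $k_1$. We claim that $\Gamma(k_0)\to0$ as $k_0\to\infty$.

Consider any sequence of such indices with $k\to\infty$. The vectors $\mathbb Eg_n$ are bounded, so we may assume that $\mathbb Eg_n\rightharpoonup\bar a$. Since $\mathbb Ee_n\to0$, we have $\bar a\in Z$. Also
$$\mathbb E\psi_n\le C_0R_{k-1}\to0,\qquad|\mathbb E\Delta_n(q)|\le C(k+1)/|B_k|\to0,$$
the second by (3.7) and Lemma 2.2. Taking expectations in (3.2) with $u=q$ and passing to the limit, we get
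$$\sum_if_i(v^i)\ge\sum_if_i(q)+\sum_i\langle\bar a^i,v^i-q\rangle\qquad\text{for all }v^1,\dots,v^m\in H.$$
Thus $\bar a\in\mathcal A$, and the claim follows from (3.1).

By (3.10) and Hölder's inequality, the sum of $N_k$ over a class with parameter $i$ is at most $32\cdot2^{-i/2}\mathcal E\|W\|_p$. There are at most $16i+J$ such classes. Combining this with (3.9) and (3.16), and letting $k_1\to\infty$, we obtain
$$\sum_{k\ge0}N_k\le C\Big(\sum_{k<k_0}N_k+2^{-k_0/4}+\Gamma(k_0)\Big).$$
Let first $n_0\to\infty$ and then $k_0\to\infty$. $\square$

**Lemma 3.4** *Suppose that* (R$_p$) *and* (H2) *hold. Then every sequence given by* (1.2) *converges weakly to a point of $\Omega$.*

*Proof* For $q\in\Omega$ and $l\ge n$, nonexpansiveness gives $\|x_l-q\|\le\|x_n-q\|+\delta(n)$. By Lemma 3.3, $\lim\|x_n-q\|$ exists for every $q\in\Omega$.

Fix $q\in\Omega$ and put $E_n=\frac12\|x_n-q\|^2$. By (3.3),
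$$r_nG_n\le E_n-E_{n+1}+C_0r_n^2. \tag{3.17}$$
In view of (3.5), $r_ng_n\to0$. Suppose that $x_{n_j}\rightharpoonup x$ for some subsequence. Then $y_{n_j}^i\rightharpoonup x$ for every $i$, so $x\in\overline{\operatorname{dom}F}$ by (H2).

Put $\gamma_j=r_{n_j}+\sup_{l\ge n_j}|E_l-E_{n_j}|$, which tends to zero. Let $B_j$ be the shortest interval that starts at $n_j$ and has $|B_j|\ge\sqrt{\gamma_j}$. Then $|B_j|\to0$. Summing (3.17) over $B_j$, we find $l_j\in B_j$ with $G_{l_j}\le\sqrt{\gamma_j}+C_0\gamma_j$. Pass to a subsequence with $x_{l_j}\rightharpoonup z$. By Lemma 3.2, $z\in\Omega$.

For $u\in\operatorname{dom}F$, inequality (3.3) gives
$$\tfrac12\|x_{l_j}-u\|^2-\tfrac12\|x_{n_j}-u\|^2\le|B_j|\,(C_0r_1+F(u)-F^*)\to0.$$
The corresponding difference with $z$ in place of $u$ tends to zero, because $z\in\Omega$. Subtracting the two, we get $\langle z-x,z-u\rangle\le0$. Letting $u\to x$ gives $x=z\in\Omega$. Now apply Lemma 2.1(i). $\square$

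**Lemma 3.5** *Suppose that* (R$_p$) *and* (H3) *hold. Then every sequence given by* (1.3) *converges strongly to the solution $q$ of $VIP(A,\Omega)$.*

*Proof* Take $n_0$ large, and put $z_{n_0}=q$ and $z_{n+1}=T_nz_n$. Then $\|z_n-q\|\le\delta(n_0)\le1$. By Lemma 2.1(ii),
$$\|x_{n+1}-z_{n+1}\|\le(1-\tau\alpha_n)\|x_n-z_n\|+\alpha_n\|Az_{n+1}\|.$$
So $\{x_n\}$ and $\{T_nx_n\}$ are bounded. With $s_n=\|x_n-z_n\|^2$, we have
$$\begin{aligned}
s_{n+1}&\le(1-\tau\alpha_n)s_n-2\alpha_n\langle Az_{n+1},x_{n+1}-z_{n+1}\rangle\\
&\le(1-\tau\alpha_n)s_n+2\alpha_n\big(\langle Aq,q-x_{n+1}\rangle+C\delta(n_0)\big),
\end{aligned} \tag{3.18}$$
where $C$ does not depend on $n_0$.

Let $\varepsilon>0$. Along any subsequence with $G_n\to0$, we have $x_{n+1}-x_n\to0$, and all weak cluster points lie in $\Omega$ by Lemma 3.2. Since $q$ solves $VIP(A,\Omega)$, there is a constant $C_\varepsilon$ such that
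$$\langle Aq,q-x_{n+1}\rangle\le\varepsilon+C_\varepsilon G_n\qquad\text{for all large }n.$$

Put $E_n=\frac12\|x_n-q\|^2$. By (3.3), $r_nG_n\le E_n-E_{n+1}+C(r_n^2+\alpha_n)$. Since $\lambda_n$ is nonincreasing,
$$\alpha_nG_n\le\lambda_nE_n-\lambda_{n+1}E_{n+1}+C\alpha_n(r_n+\lambda_n).$$
Substituting in (3.18), we see that $\tilde s_n=s_n+2C_\varepsilon\lambda_nE_n$ satisfies
$$\tilde s_{n+1}\le(1-\tau\alpha_n)\tilde s_n+2\alpha_n\big(\varepsilon+C\delta(n_0)+o(1)\big).$$
By Lemma 2.1(iii), $\limsup s_n\le2(\varepsilon+C\delta(n_0))/\tau$. Let $\varepsilon\to0$ and $n_0\to\infty$, and use Lemma 3.3. $\square$

**Lemma 3.6** *Suppose that* (R$_p$) *fails for $p=m/(m-2)$. Then there are Lipschitz convex functions $f_1,\dots,f_m$ on a separable Hilbert space $H$, with $0\in\sum\partial f_i(0)$, such that $\|x_n\|\to\infty$ for every orbit of* (1.2)*, whatever its initial point and initial time. If $m=2$, we can take $H=\mathbb R^2$. If $m\ge3$ and* (R$_{p'}$) *fails for some finite $p'>p$, we can take $H$ finite-dimensional.*

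*Proof* By Lemma 2.3 and duality, there is a nonnegative sequence $\{\epsilon_k\}\in\ell^{m/2}$ with $\sum\epsilon_kv_k=\infty$. Under the last hypothesis we can take it in $\ell^{1/\theta'}$, where $\theta'=1-1/p'\in(\theta,1)$. Replace $\epsilon_k$ by $\max_j2^{-|j-k|/4}\epsilon_j$, and let $X$, $c_k$ and $c$ be given by Lemma 2.5.

Put $b_k=\frac c8\epsilon_k2^{-k}$ and $b_\infty=0$. Then
$$Q_{kj}\ge c\,\epsilon_k-C2^kb_j\qquad(0\le j\le\infty). \tag{3.19}$$
For $j>k$ this is contained in (2.2). For $j\le k$ it follows from $|Q_{kj}|\le C2^{(k-j)/4}\epsilon_k$ and $2^kb_j\ge\frac c82^{3(k-j)/4}\epsilon_k$.

Let $\phi(z)=z$ for $z\le0$ and $\phi(z)=1-e^{-z}$ for $z\ge0$. This function is concave and $C^1$, with $\phi<1$ and $0<\phi'\le1$. With $\omega=e^{2\pi\mathrm i/m}$, define on the real Hilbert space $H=X\times\mathbb R$
$$f_i(u,z)=\max_{0\le j\le\infty}\big\{\operatorname{Re}\langle\omega^{-i}c_j,u\rangle-b_j\phi(z)\big\}.$$
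These functions are convex and Lipschitz. The vectors $(\omega^{-i}c_\infty,0)\in\partial f_i(0)$ sum to zero.

Consider an orbit, and write $y_n^i=(u_n^i,z_n^i)$. By Lemma 2.1(iv),
$$u_n^{i-1}-u_n^i=r_n\omega^{-i}\bar c_n^i,\qquad z_n^i-z_n^{i-1}=r_n\bar b_n^i\,\phi'(z_n^i),$$
where $(\bar c_n^i,\bar b_n^i)$ is the mean of $(c_j,b_j)$ under a probability measure on the indices active at $y_n^i$. In particular, the last coordinate never decreases. Suppose that it stays bounded. Then
$$\sum_n\sum_ir_n\bar b_n^i<\infty. \tag{3.20}$$

Define $k=k(n)$ by $2^{-k-1}<r_n\le2^{-k}$. Let $\mu=(1-\omega)^{-1}=|\mu|e^{\mathrm i\vartheta}$, and note that $|\mu|\ge\frac12$. Put $\xi_n=-r_n\mu c_k$ and $\xi_n^i=\omega^{-i}\xi_n$. Then
$$\xi_n^{i-1}-\xi_n^i=r_n\omega^{-i}c_k,\qquad\xi_n^m=\xi_n^0=\xi_n.$$
Comparing the active indices with the index $k$ gives
$$\operatorname{Re}\langle u_n^i,\omega^{-i}(\bar c_n^i-c_k)\rangle\ge(\bar b_n^i-b_k)\phi(z_n^i)\ge-b_k-C\bar b_n^i.$$
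Averaging (3.19) gives
$$-\operatorname{Re}\langle\xi_n,\bar c_n^i-c_k\rangle\ge\tfrac c2r_n\epsilon_k-C\bar b_n^i.$$
Since $b_k\le\frac c4r_n\epsilon_k$, it follows that
$$\begin{aligned}
\tfrac12\|u_n^{i-1}-\xi_n^{i-1}\|^2-\tfrac12\|u_n^i-\xi_n^i\|^2
&\ge r_n\operatorname{Re}\langle u_n^i-\xi_n^i,\omega^{-i}(\bar c_n^i-c_k)\rangle\\
&\ge\tfrac c4r_n^2\epsilon_k-Cr_n\bar b_n^i.
\end{aligned}$$

The numbers $h_n=\|\xi_{n+1}-\xi_n\|$ are summable, because $r_n$ is monotone and $k(n)$ leaves each value at most once. With $d_n=\|u_n^0-\xi_n\|$, summation over $i$ yields
$$d_{n+1}^2\le(1+h_n)\Big(d_n^2-\tfrac c2r_n^2\epsilon_{k(n)}+Cr_n\sum_i\bar b_n^i+h_n\Big).$$
By (3.20), $\{d_n\}$ is bounded and $\sum_nr_n^2\epsilon_{k(n)}<\infty$. This contradicts $\sum\epsilon_kv_k=\infty$. Hence the last coordinate of $x_n$ tends to infinity. $\square$

**Theorem 3.7** *Let $m\ge2$ and $p=m/(m-2)$. Let $\{r_n\}$ be positive and nonincreasing, with $r_n\to0$ and $\sum r_n=\infty$. The following statements are equivalent.*

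(a) *Condition* (R$_p$) *holds.*

(b) *For every real Hilbert space and all proper lower semicontinuous convex functions $f_1,\dots,f_m$ satisfying* (H1) *and* (H2)*, every sequence given by* (1.2) *converges weakly to a minimizer of $F$.*

(c) *For every real Hilbert space, all such functions satisfying* (H1)*, and all $A$ and $\{\alpha_n\}$ satisfying* (H3)*, every sequence given by* (1.3) *converges strongly to the solution of $VIP(A,\Omega)$.*

*If* (a) *fails, then* (b) *and* (c) *already fail for real-valued Lipschitz functions. They fail in $\mathbb R^2$ if $m=2$. They fail in a finite-dimensional space if $m\ge3$ and* (R$_{p'}$) *fails for some finite $p'>p$.*

*Proof* Lemmas 3.4 and 3.5 show that (a) implies (b) and (c). Suppose that (a) fails, and take the functions of Lemma 3.6. They satisfy (H1) and (H2), and they contradict (b).

To contradict (c), take $A=I$, so that the solution of $VIP(A,\Omega)$ is $0$. We construct indices $1=n_1<n_2<\cdots$ and a sequence $\lambda_n$ that is constant on each interval $n_j\le n<n_{j+1}$.

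Given $n_j$, use Lemma 3.6 to choose $l_j\ge n_j$ with $\|T_{l_j}\cdots T_{n_j}0\|\ge1$. Choose the next positive value of $\lambda_n$ below all previous values and below $1/j$, and so small that $\sum_{n=n_j}^{l_j}\alpha_n\le1/j$. Then choose $n_{j+1}>l_j$ with $\sum_{n_j\le n<n_{j+1}}\alpha_n\ge1$. Hypothesis (H3) holds.

If a sequence given by (1.3) tended to $0$, then $\{T_nx_n\}$ would be bounded. Nonexpansiveness would give
$$\|x_{l_j+1}-T_{l_j}\cdots T_{n_j}0\|\le\|x_{n_j}\|+C/j\to0,$$
contrary to the choice of $l_j$. $\square$

**Remark 3.8** Consider the prototype sequences
$$r_n=\frac{c}{\sqrt n\,(\log(n+1))^{\beta}},\qquad c>0,\quad\beta\ge0.$$
They are square summable only for $\beta>1/2$. For $m=2$, statements (b) and (c) hold for every $\beta\ge0$. For $m\ge3$, they hold exactly when
$$\beta>\frac12-\frac1m,$$
and they fail in a finite-dimensional space when $\beta<\frac12-\frac1m$. Thus $c/\sqrt n$ is admissible precisely for $m=2$, and the threshold for three functions is $\beta=1/6$. The step size $r_n=1/(n+1)$ proposed in [2] is admissible for every $m$ in the present setting of convex summands.

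**Remark 3.9** It is essential that the operators are subdifferentials of convex functions. Let $\phi$ be as in Lemma 3.6, and on $\mathbb R\times[0,\infty)$ define
$$A_i(u,z)=\Big((-1)^i+\tfrac12\phi(z)\,\partial|u|,\ -\tfrac12|u|\,\phi'(z)+N_{[0,\infty)}(z)\Big),\qquad i=1,2,$$
where $N$ denotes the normal cone. These are the operators associated with the convex–concave functions $(-1)^iu+\frac12|u|\phi(z)$. They and their sum are maximal monotone [20], and the sum has a zero at the origin.

Each resolvent step changes $u$ by at least $r_n/2$. Hence one sweep increases $z$ by at least $\frac14r_n^2\phi'(z_{n+1})$. If $\sum r_n^2=\infty$, the second coordinates of the iterates, and of their weighted averages, tend to infinity. So square summability is necessary in Theorem GP, already for two operators in the plane.

**Remark 3.10** Theorem 3.7 concerns all Hilbert spaces at once. For $m\ge3$ it does not determine the exact condition in a space of fixed finite dimension, where a weaker condition may suffice. It also does not cover step sizes that are not monotone.
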